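# Strange Attractors and Universal Dynamics in Bilateral Olfactory Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilateral searcher moves at constant speed and turns in proportion to the difference between the odor concentrations at two sensors. Computations by Riman, Victor, Boie and Ermentrout suggest that one Gaussian spot cannot hold such a searcher, while two spots can hold it on a chaotic path. We analyze their model for every fixed geometry of forward-pointing sensors. With one spot, almost every trajectory is unbounded. With two spots and large sensitivity $\beta$, we determine, up to a factor $1+o(1)$, the smallest departure from a single round spot that holds the searcher nearby. It is exponentially small in $\beta$. At this threshold there are strange attractors with SRB measures, for a set of parameters of positive measure. With many spots and any sensitivity, the dynamics is universal: every smooth orientation-preserving embedding of the disc is approximated by a rescaled return map in a landscape of finitely many identical spots.

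## 1. Introduction

Many animals steer by comparing the odor at two points of the body. Interfering with one antenna or nostril disrupts trail following in ants [10] and source localization in rats and moles [15, 8]. The simplest explanation, tropotaxis, is that the animal turns toward the side with the stronger signal. The same rule drives Braitenberg's vehicles [7].

Riman, Victor, Boie and Ermentrout [17] studied a three-dimensional model of tropotaxis. For straight trails and radially symmetric landscapes they reduced it to a planar system. With two spots this reduction fails, and they found two new phenomena numerically. A distant spot can keep the searcher near a spot that could not hold it alone, and two nearby spots can produce apparently chaotic motion governed by a one-dimensional map. They left three or more sources aside. Rañó [16] had earlier related a similar vehicle to a mass in a potential well and inferred that it can be chaotic. We know of no previous proof of a chaotic attractor in either model.

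In this paper we treat one, two and many sources, with no assumption that the sensors are short. We first show that a single Gaussian spot holds almost no trajectory (Proposition 3.1). We then add a second source. For large sensitivity $\beta$ we locate the onset of trapping and prove that strange attractors occur there (Theorem 4.1). For two identical, distant spots the onset is at a separation $d\sim\sqrt{I_+\beta}$, with an explicit constant $I_+$. This is far beyond the distance, about $\sqrt{\log\beta}$, at which a spot causes appreciable turning. Finally, for any sensitivity, we show that finitely many identical spots can approximately reproduce any orientation-preserving disc embedding as a rescaled return map (Theorem 5.1).

Several ideas come from earlier work. The passage through a spot is a delayed loss of stability, as in [12]. Return maps with a logarithmic phase shift near a saddle go back to Afraimovich and Shilnikov [1]. Wang and Ott [20] and Wang and Oksasoglu [19] used them to obtain strange attractors near forced dissipative homoclinic loops. Those theorems do not apply here, because our saddle expands volume and the unperturbed system has no homoclinic loop. We use the quadratic rescaling familiar from homoclinic tangencies [13], and then Berger's extension [5] of the theory of Hénon-like maps [4, 11]. The notion of universality, and its proof by composing simple maps, follow Turaev [18]. Related decompositions appear in [2, 3].

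## 2. The Model

The searcher has position $x\in\mathbb R^2$ and heading $\theta$. Put $\mathbf e=(\cos\theta,\sin\theta)$ and $\mathbf n=(-\sin\theta,\cos\theta)$. The sensors have length $l$ and make angles $\pm\phi$ with the heading. **Throughout, $l>0$ and $0<\phi<\pi/2$ are fixed.** With $a=l\cos\phi$ and $b=l\sin\phi$, the sensors are at $x_{L,R}=x+a\mathbf e\pm b\mathbf n$. In a landscape $C$, the dimensionless model of [17] is

$$\dot x=\mathbf e,\qquad \dot\theta=\lambda:=\beta\,[C(x_L)-C(x_R)],\qquad \beta>0. \tag{2.1}$$

A *spot* is a translate of $G(x)=e^{-|x|^2}$. Increasing $\beta$ is equivalent to strengthening all the sources.

By a *strange attractor* we mean a compactly supported ergodic invariant probability measure with three properties:

- It has a positive Lyapunov exponent.
- It is an SRB measure: its conditional measures on unstable manifolds are absolutely continuous.
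- It is physical: it gives the time averages for a set of initial states of positive volume.

We use coordinates that turn with the body, writing $x=X\mathbf e-Y\mathbf n$ and $r=|x|$. Then

$$\dot X=1-\lambda Y,\qquad \dot Y=\lambda X,\qquad \dot\theta=\lambda. \tag{2.2}$$

In particular, $r\dot r=X$, and wherever $X,Y\ne0$,

$$\frac{d\log|Y|}{dr}=\frac{r\lambda}{Y}. \tag{2.3}$$

If $C=G\cdot(1+q)$, then $\lambda=\lambda_0+kQ$, where

$$k(X)=4b\beta e^{-b^2-(X+a)^2},\qquad \lambda_0=k(X)\,e^{-Y^2}\frac{\sinh 2bY}{2b},$$

$$Q(X,Y,\theta)=\frac{e^{-Y^2}}{4b}\left[e^{2bY}q(x_L)-e^{-2bY}q(x_R)\right].$$

Finally, define

$$\Lambda(X)=\int_0^X s\,k(s)\,ds,\qquad I_\pm=4be^{-b^2}\int_0^\infty s\,e^{-(s\pm a)^2}ds .$$

The function $\Lambda$ decreases from $\beta I_-$ to $0$ on $X\le0$, and increases to $\beta I_+$ on $X\ge0$. Since $a>0$, we have $I_->I_+$. A small aiming error is therefore reduced more on the way into a spot than it is amplified on the way out.

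In Sections 3 and 4, asymptotic notation refers to $\beta\to\infty$. The letters $A,c$ denote positive constants independent of $\beta$, which may change from line to line.

## 3. Single Spot

Let $q=0$. The first two equations of (2.2) form a planar system. It is symmetric under $Y\mapsto-Y$ and has the invariant line $Y=0$.

**Proposition 3.1.** *If $C=G$, then for every $\beta>0$ almost every forward trajectory is unbounded.*

*Proof.* Let $F_0$ be the vector field (2.2), and put $\rho=e^{2aX}/|\sinh 2bY|$. On each side of $Y=0$, the product $\rho\lambda_0$ is a constant multiple of $e^{-X^2-Y^2}$. Hence

$$\operatorname{div}(\rho F_0)=\partial_X\rho=2a\rho. \tag{3.1}$$

Consider the states whose forward trajectories stay in a given compact subset of $\{Y\neq0\}$. They form a forward invariant set of finite $\rho$-measure. By (3.1) the flow multiplies this measure by $e^{2at}$, so it is zero.

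A bounded trajectory cannot accumulate on $Y=0$, since every orbit there is unbounded. It therefore stays in one of countably many such compact sets. ∎

We now describe the phase plane for large $\beta$.

### 3.1. The saddle and its branches

Write $E=\lambda_0Y=e^{-2aX-X^2}h(Y)$, where

$$h(Y)=k(0)\,Ye^{-Y^2}\frac{\sinh 2bY}{2b}.$$

The function $\log h$ is strictly concave on $Y>0$, and $h(1)\to\infty$. So there is a unique $R>1$ with $h(R)=1$, and $R^2\sim\log\beta$. The point $(0,R)$ is an equilibrium of the planar system.

With $w=R(Y-R)$, the equations become

$$\dot X=1-E,\qquad \dot w=\frac RY XE,\qquad R\dot\theta=\frac RY E .$$

On compact complex sets, $R/Y\to1$ and $E\to e^{-2aX-X^2-2w}$. The limiting planar field has a saddle at the origin, with eigenvalues $\sigma=a\pm\sqrt{a^2+2}$ and eigenvectors $(X,w)=(\sigma,1)$. Call the branches with $w<0$ *inner*. Near the saddle, the inner stable branch has $X>0$, the inner unstable branch has $X<0$, and $\dot X<0$ on both.

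The analytic stable manifold theorem gives real holomorphic coordinates $(u,v)$ in which

$$\dot u=u\,\sigma_+(u,v),\qquad \dot v=v\,\sigma_-(u,v),\qquad \sigma_\pm(0,0)\to a\pm\sqrt{a^2+2}.$$

In terms of $(X,w)$, their domain and bounds are independent of large $\beta$. We take the inner branches to be the positive half-axes. Fix a small $\delta>0$, independent of $\beta$, and call $\{|u|,|v|\le\delta\}$ the *box*. Set

$$X_0=R/2,\qquad \Sigma_\pm=\{X=\pm X_0,\ |Y|<1\}.$$

**Lemma 3.2.** *The inner stable branch comes from $\Sigma_+$ at a height $Y=\eta_s$, and the inner unstable branch reaches $\Sigma_-$ at a height $\eta_u$. Both heights are $\exp(-\beta^{3/4+o(1)})$. The arcs between these sections and the box lie in $r\ge R/2$ and take time $O(R^2)$.*

*Proof.* Follow the stable branch backward, or the unstable branch forward, from the point $(X_*,Y_*)$ where it leaves the box. At that point $E>1$ and $|X_*|\ge c$. While $X$ keeps its sign, both $Y$ and $r$ decrease in the direction followed.

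Suppose that $X$ returns to $X_*$ while $r\ge R/2$. Then $1\le Y\le Y_*$, so log-concavity gives $h(Y)\ge\min(h(1),h(Y_*))=h(Y_*)$. Thus $E>1$, and $|X|$ is increasing in the direction followed, a contradiction. Hence $|X|\ge|X_*|$, and the arc reaches $r=R/2$ in time $O(R^2)$.

On the arc,

$$\lambda_0/Y=\beta e^{-r^2+O(R)}=\beta^{1-r^2/R^2+o(1)}.$$

By (2.3), $Y\le\exp(-\beta^{0.6})$ once $r\le0.6R$. From then on $|X|=r-o(1)$ and $\dot X=1-o(1)$, so the arc crosses the section. Integrating (2.3) down to $r=R/2+o(1)$ gives the height. ∎

### 3.2. Turning back or leaving

The height $\eta_s$ separates outgoing searchers that turn back from those that leave. Parametrize $\Sigma_+$ by $Y=\eta_s(1+z)$, and let

$$\mathcal Z=\{z\in\mathbb C:\ 0<|z|<e^{-\beta^{0.8}},\ |\arg z|<1/2\}.$$

**Lemma 3.3.** *For large $\beta$ the following hold.*

*(a) For real $z\in\mathcal Z$ the orbit reaches $\Sigma_-$. Its height $Y_-(z)$ there and its change of heading $\Psi_1(z)$ extend holomorphically to $\mathcal Z$, where*

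$$Y_-(z)=\eta_u(1+o(1)),\qquad |\Psi_1(z)-\Psi_0+\gamma\log z|\le\gamma/20 .$$

*Here $\Psi_0$ is real and independent of $z$, and $\gamma=1/(R\sigma_+(0,0))$.*

*(b) An orbit that starts on $\Sigma_+$ with $|Y|\le\eta_s(1-e^{-\beta^{0.8}})$ reaches $r=R+1$ with $X\ge c$.*

*(c) Consider a segment from (b), or one from (a) with $z\ge e^{-3\beta^{0.9}}$. Its duration is $O(\beta^{0.95})$. For each $j$, so is the time integral of the $C^j$ norm of $F_0$ on the unit ball about the moving point.*

*Proof.* (a) On the complex unit neighborhood of the arcs in Lemma 3.2, the field and its derivatives are at most $\beta^{3/4+o(1)}$. The arcs take time $O(R^2)$. Consider the transition maps $\Sigma_+\to\{v=\delta\}$ and $\{u=\delta\}\to\Sigma_-$, their inverses, and their heading changes. By Gronwall's inequality, all are holomorphic on discs of radius $e^{-\beta^{0.76}}$ about the branches, and vary by at most $1$ there.

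Cauchy's estimates then show that, for $|z|\le e^{-\beta^{0.8}}$, the orbit enters the box at

$$u_0=Uz(1+o(1)),\qquad |\log U|\le\beta^{0.77}.$$

Here $U>0$. Indeed, the stable branch is a graph over $Y$, and orbits with $z>0$ lie to its left, on the side of the inner unstable branch. The heading change up to the box is a real constant plus $o(\gamma)$.

Inside the box, use $\log u$ as the independent variable, along the straight segment from $\log u_0$ to $\log\delta$. For $z\in\mathcal Z$ this segment makes an angle $o(1)$ with the real axis. We have

$$\frac{d\log v}{d\log u}=\frac{\sigma_-}{\sigma_+},\qquad \frac{d\theta}{d\log u}=\gamma\,\big(1+O(|u|+|v|)\big).$$

Thus $|v|\le\delta|u_0/u|^{c}$, and the heading changes by $\gamma[\log(\delta/u_0)+O(\delta)]$, with a constant independent of $\delta$. The endpoint is holomorphic in $z$.

At the exit $|v|\le e^{-c\beta^{0.8}}$. The last transition therefore gives height $\eta_u(1+o(1))$ and adds a real constant plus $o(\gamma)$ to the heading. Taking $\delta$ small proves (a).

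(b) By symmetry assume $Y\ge0$. Let $\Gamma$ be the orbit with $z=-e^{-\beta^{0.8}}$. It follows the inner stable branch and then crosses the quadrant $u<0<v$ of the box, where $X>0$, in time $O(\beta^{0.8})$. It exits with $X\ge c$ and $Y>R$. From then on $E<1$, so $X$ increases.

Thus $\Gamma$ is a graph over $Y$, on which $X>c_0>0$ outside the box. Take $c_0$ so small that $Xe^{-(X+a)^2}$ increases on $[0,c_0]$.

An orbit that starts on $\Sigma_+$ below $\Gamma$ stays in the region to the right of $\Gamma$ and $\Sigma_+$. At any height where it has $X\le c_0$, its value of $\dot Y=\lambda_0X$ is at least that of $\Gamma$. So it has $X\ge c_0$ except for a time $O(\beta^{0.8})$, spent within a bounded distance of the saddle and at $r<R+1$. Since $r\dot r=X$, it needs only a further time $O(R^2)$ to reach $r=R+1$.

(c) Each segment spends time $O(\beta^{0.9})$ near the saddle, where the norms are $\beta^{o(1)}$. It spends time $O(R^2)$ elsewhere in $r\ge R/2$, where they are at most $\beta^{3/4+o(1)}$. ∎

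In sum, a searcher that leaves a single spot with a large enough aiming error can turn back. When the error is barely large enough, the direction from which it returns depends logarithmically on the excess. A second source will supply such an error on every pass.

## 4. Two Sources

We consider three families of two-source landscapes. In each, $\varepsilon$ measures the departure from a single round spot.

- **(A) Identical distant spots:** $C=G(x)+G(x-(d,0))$, with $\varepsilon=e^{-d^2}$.
- **(B) Identical nearby spots:** $C=\tfrac12G(x+(d/2,0))+\tfrac12G(x-(d/2,0))$, with $\varepsilon=d^2$.
- **(C) A faint second spot:** $C=G(x)+\varepsilon G(x-(d,0))$, with any fixed $d>0$.

The same proof covers a general asymmetry.

- **(D)** $C=G\cdot(1+q_\varepsilon)$, where $q_\varepsilon(x)$ is holomorphic on $\mathbb C^2\times\{|\varepsilon|<1\}$, is real for real arguments, vanishes at $\varepsilon=0$, and is bounded by $Ae^{A|x|^2}$. With $p=\partial_\varepsilon q_\varepsilon|_{\varepsilon=0}$, put
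$$M(\theta)=\mathbf e\cdot[\nabla p(a\mathbf e+b\mathbf n)-\nabla p(a\mathbf e-b\mathbf n)].$$
We assume that $|M|$ attains its maximum at a point where $M''\ne0$.

Let $D_\beta$ be the disc $|x|\le2\sqrt{\log\beta}$.

**Theorem 4.1.** *For each family (A)–(D) there is a threshold*

$$\varepsilon_*(\beta)=e^{-(I_++o(1))\beta}$$

*such that, for every $\alpha\in(0,1)$ and all sufficiently large $\beta$:*

*(i) If $0<\varepsilon\le(1-\alpha)\varepsilon_*$, almost every trajectory leaves $D_\beta$.*

*(ii) For a set of $\varepsilon\in\big((1-\alpha)\varepsilon_*,(1+\alpha)\varepsilon_*\big)$ of positive Lebesgue measure, (2.1) has a strange attractor. A set of positive volume in its basin stays in $D_\beta$ for all positive time.*

Put

$$\kappa=\eta_se^{-\Lambda(X_0)}=e^{-(I_++o(1))\beta}.$$

Call $q$ *admissible* if it is holomorphic on $\{x\in\mathbb C^2:|x|<20R\}$ and $|q|\le\kappa e^{\beta^{0.6}}$ there. Then

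$$|Q|\le\bar Q:=A\kappa e^{\beta^{0.6}}$$

on the complex unit neighborhood of the real states with $r\le3R$. Define

$$\mathcal M(\theta)=\frac1\kappa\int_{-1}^1e^{-\Lambda(X)}\,\partial_XQ(X,0,\theta)\,dX. \tag{4.1}$$

We will see that $\mathcal M$ is the outgoing aiming error in units of $\eta_s$. All estimates below are uniform over admissible $q$.

### 4.1. Passage through the spot

Let $W=e^{-\beta^{0.72}}$, so that $\eta_s,\eta_u=o(W)$. In the corridor $|X|\le X_0$, $|Y|\le W$, use the real variable $X$ as time, and allow $Y$ and $\theta$ to be complex. Since $\lambda Y=O(\beta W^2)$, equations (2.2) give

$$\frac{dY}{dX}=\Lambda'(X)\big[(1+O(\beta W^2))Y+(1+O(\beta W^2))Q\big],\qquad \frac{d\theta}{dX}=O(kW).$$

Start at $(X_i,Y_i,\theta_i)$ with $|\operatorname{Im}\theta_i|\le1/2$. Both $\int|\Lambda'|$ and $\int k$ are $O(\beta)$. So, while the solution is in the corridor, $\theta=\theta_i+O(\beta W)$, and variation of constants gives

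$$Y(X)=(1+O(\beta^2W^2))e^{\Lambda(X)-\Lambda(X_i)}Y_i+e^{\Lambda(X)}\int_{X_i}^X(1+O(\beta^2W^2))\,\Lambda'e^{-\Lambda}Q\,ds. \tag{4.2}$$

In particular,

$$|Y(X)|\le2e^{\Lambda(X)-\Lambda(X_i)}|Y_i|+4\bar Q\,e^{\Lambda(\max(X,0))}. \tag{4.3}$$

The last term is at most $A\eta_se^{\beta^{0.6}}=o(W)$.

Define $X_1>0$ by $\Lambda(-X_1)=\beta I_+$. It does not depend on $\beta$. Let $S$ be the section $X=-X_1$, and fix $c_1$ with $0<2c_1<\min(I_+,I_--I_+)$.

**Lemma 4.2.** *The following maps are defined and holomorphic for $|Y|\le W/4$ and $|\operatorname{Im}\theta|\le1/2$.*

*(a) The map $\Sigma_-\to S$ has the form*

$$(Y,\theta)\mapsto\big(O(e^{-2c_1\beta}),\ \theta+\Delta(Y)+O(e^{-c_1\beta})\big),$$

*where $\Delta(Y)=O(\beta W)$ is the heading change for $q=0$.*

*(b) The map $S\to\Sigma_+$, written $(Y,\theta)\mapsto(Y_+,\theta_+)$, satisfies $|Y_+|\le W$, $\theta_+=\theta+O(\beta W)$, and*

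$$Y_+(0,\theta)=\eta_s\,(\mathcal M(\theta)+o(1)).$$

*Proof.* If $X_i\le-X_1$, then $\Lambda(X)\le\Lambda(X_i)$ for all $X\ge X_i$. By (4.3) the solutions stay in the corridor, so both maps exist.

In (a), the bound on the first component follows from (4.3), because $\Lambda(-X_0)-\Lambda(-X_1)=(I_--I_++o(1))\beta$. For the second component, replace $q$ by $tq$ with complex $|t|\le e^{c_1\beta}$. On $X\le-X_1$ the estimates remain valid, since $|t|\bar Q=o(W)$. The heading change is thus bounded and holomorphic in $t$, and its values at $t=0$ and $t=1$ differ by $O(e^{-c_1\beta})$.

For (b), put $Y_i=0$ in (4.2). By Cauchy's estimates, replacing $Q$ by $Q(s,0,\theta_i)$ changes it by $O(\beta W\bar Q)$. Also $\int|\Lambda'|e^{-\Lambda}\le2$, and the part of this integral outside any fixed neighborhood of $0$ is $O(e^{-c\beta})$. Hence

$$\frac{Y_+(0,\theta)}{\eta_s}=\frac1\kappa\int_{-1}^1\Lambda'e^{-\Lambda}Q(X,0,\theta)\,dX+O\big(e^{\beta^{0.6}}\beta^2W\big).$$

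The error is $o(1)$. Integration by parts gives (4.1), with exponentially small boundary terms. ∎

### 4.2. Below the threshold

**Proposition 4.3.** *Fix $\alpha>0$ and let $\beta$ be large. If $q$ is real and admissible, and $|\mathcal M(\theta)|\le1-\alpha$ for all real $\theta$, then almost every trajectory leaves $D_\beta$.*

*Proof.* Let $y_0=\kappa e^{2\beta^{0.6}}$, and let $\mathcal N$ be the set of states over $D_\beta$ with $|Y|\le y_0$. The vector field is $F=F_0+kQ\,(-Y,X,1)$, and $|\nabla\log\rho|\le A(1+1/|Y|)$. By (3.1), where $|Y|\ge y_0$,

$$\operatorname{div}(\rho F)=\big(2a+O(\beta^2\bar Q/y_0)\big)\rho\ge a\rho .$$

As in Proposition 3.1, the trajectories that stay in $D_\beta$ and eventually avoid $\mathcal N$ form a null set. We show that no trajectory can stay in $D_\beta$ and meet $\mathcal N$ at arbitrarily late times.

Suppose that one does. In $\mathcal N$ we have $\dot X=1+o(1)$, so it leaves and re-enters $\mathcal N$ at arbitrarily late times. On $|Y|=y_0$ we have $\lambda/Y=k(1+o(1))>0$, so $d|Y|/dt$ has the sign of $X$. Each entry therefore occurs with $X\le0$, and the trajectory then stays in $\mathcal N$ until $X=0$.

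From there, (4.3) carries it along the corridor to $\Sigma_+$, because $y_0e^{\Lambda(X_0)}=o(W)$. A later entry brings it back near the origin. On the way it crosses the annulus $X_1+1\le r\le X_1+2$ inward.

At points of this annulus with $X=0$ we have $\dot X<0$, so $X$ remains negative during the crossing. Outside $\mathcal N$ we have $\lambda/Y\ge c\beta$ there. By (2.3), the trajectory ends the crossing with $|Y|\le e^{-c\beta}$. The same holds if it enters $\mathcal N$ first. By (4.3), $Y$ is still exponentially small on $S$.

Lemma 4.2(b) and Cauchy's estimate in $Y$ now give $|Y_+|\le(1-\alpha/2)\eta_s$. By Lemma 3.3(b),(c) and Gronwall's inequality, the trajectory stays exponentially close to a single-spot orbit until it has $r\ge R+1/2$ and $X>0$.

At points over $D_\beta$ with $X=0$ and $r\ge R+1/2$, we have $\dot X=1-o(1)$. So $X$ remains positive from then on, and the trajectory never re-enters $\mathcal N$. This is a contradiction. ∎

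### 4.3. The return map

**Proposition 4.4.** *Let $q_\mu$ be admissible and holomorphic in $\mu$ for $|\mu-1|<1/4$, and real for real arguments. Suppose there are a real $\theta_0$ and a scale $\omega\in[1/\beta,1]$ such that*

$$\mathcal M_\mu(\theta_0+\omega s)\to\mu\,m(s)$$

*uniformly for complex $|s|,|\mu-1|<1/4$, where $m(0)=1$, $m'(0)=0$ and $m''(0)\ne0$.*

*Then there are an analytic reparametrization $\mu=\mu(\nu)=1+o(1)$ and $\nu$-dependent coordinates $(\xi,y)$ on $S$ in which the return map converges to*

$$(\xi,y)\mapsto(\xi^2+\nu,\ 0).$$

*The convergence is in $C^j$, for every $j$, on $(\xi,y,\nu)\in[-4,4]^3$.*

*Proof.* Call a family of maps *tame* if each of its $C^j$ norms is at most $e^{o(\beta)}$. Call it *negligible* if, for some $c>0$, each is $O(e^{-c\beta})$. The norms include derivatives in $\mu$. Negligible errors remain negligible under composition with tame maps.

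*Reduction to one dimension.* On $S$ put $Y=e^{-c_1\beta}y$ and $\theta=\theta_0+\omega s$. Define

$$z(s,\mu)=\frac{Y_+(0,\theta)}{\eta_s}-1,\qquad s_+(s,\mu)=\frac{\theta_+(0,\theta)-\theta_0}{\omega}.$$

By Lemma 4.2(b) these functions are holomorphic, and

$$z=\mu m(s)-1+o(1),\qquad s_+=s+o(1). \tag{4.4}$$

Consider real points with bounded $y$ and $2e^{-3\beta^{0.9}}\le z\le e^{-\beta^{0.85}}$. The return has three stages.

1. The map $S\to\Sigma_+$ is tame in $Y$, by Lemma 4.2(b) and Cauchy's estimates. Its dependence on $y$ is therefore negligible.
2. By Lemma 3.3(c) and Gronwall's inequality for the variational equations, the single-spot map $\Sigma_+\to\Sigma_-$ is tame, and the perturbed map differs from it negligibly.
3. By Lemma 4.2(a), the map $\Sigma_-\to S$ produces a negligible new $y$. It adds $\Delta(Y)$ to the heading, up to a negligible error.

With $\Psi=\Psi_1+\Delta\circ Y_-$, the return map is therefore

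$$(s,y)\mapsto\big(s_++\omega^{-1}\Psi(z),\ 0\big)+\text{negligible}, \tag{4.5}$$

where $s$ is taken modulo $2\pi/\omega$.

Since $\Delta=o(\gamma)$, we have $|\Psi-\Psi_0+\gamma\log z|\le\gamma/10$ on $\mathcal Z$. For real $z$ in the range above, Cauchy's estimates on the disc of radius $z\sin\frac12$ give

$$|z\Psi'(z)+\gamma|\le\gamma/4,\qquad |\Psi''(z')|\le A\gamma/z^2\quad\text{for }|z'-z|\le z/4. \tag{4.6}$$

*Choice of parameter.* By (4.4), for $\mu$ in a fixed neighborhood of $1$, the function $z(\cdot,\mu)$ has a nondegenerate critical point $s_c(\mu)=o(1)$. Its critical value $\zeta=\mu-1+o(1)$ is holomorphic and real for real $\mu$, so we may use $\zeta$ as the parameter.

Put $\tau=s-s_c$ and $m_2=m''(0)/2$. For $\tau,\zeta=o(1)$,

$$z=\zeta+(m_2+o(1))\tau^2,\qquad s_+-s_c=f_0(\zeta)+(1+o(1))\tau,$$

where $f_0=o(1)$ is holomorphic on a fixed disc.

As $\zeta$ runs through $[e^{-2\beta^{0.9}},e^{-\beta^{0.9}}]$, the function $\Psi(\zeta)$ varies by at least $\gamma(\beta^{0.9}-1)$, which tends to infinity. So this interval contains a point $\zeta_*$ with

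$$\omega f_0(\zeta_*)+\Psi(\zeta_*)\in2\pi\mathbb Z .$$

*Rescaling.* Let $P=\Psi'(\zeta_*)/\omega$. By (4.6), $|P|=e^{O(\beta^{0.9})}$ and $P^2\zeta_*\to\infty$. Define $\xi$ and $\nu$ by

$$\tau=\frac{\xi-\frac12}{m_2P},\qquad \zeta=\zeta_*+\frac{\nu-\frac14}{m_2P^2}.$$

For $\xi,\nu$ in bounded complex sets,

$$z-\zeta_*=\frac{\nu-\frac14+(\xi-\frac12)^2+o(1)}{m_2P^2}=o(\zeta_*).$$

In particular, (4.5) applies at the real points. By (4.6),

$$\omega^{-1}\big(\Psi(z)-\Psi(\zeta_*)\big)=P(z-\zeta_*)+O\big(|P|^{-3}\zeta_*^{-1}\big),$$

and the last term is $o(1/|P|)$. Also $f_0(\zeta)-f_0(\zeta_*)=O(P^{-2})$. The main term of (4.5) thus sends $\xi$ to

$$\tfrac12+(\xi-\tfrac12)+\nu-\tfrac14+(\xi-\tfrac12)^2+o(1)=\xi^2+\nu+o(1).$$

This term is holomorphic, so all its derivatives converge as well. The rescaling is tame, so the remaining errors stay negligible. ∎

We use the following result.

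**Theorem (Berger [5, Theorem 0.1]).** *If $B:\mathbb R^3\to\mathbb R^2$ has sufficiently small $C^2$ norm, then for a set of $\nu$ near $-2$ of positive Lebesgue measure, the map $(\xi,y)\mapsto(\xi^2+\nu,0)+B(\xi,y,\nu)$ has an ergodic, hyperbolic, physical SRB measure.*

**Corollary 4.5.** *Under the hypotheses of Proposition 4.4, for large $\beta$ and a set of $\mu=1+o(1)$ of positive measure, (2.1) has a strange attractor. A set of positive volume in its basin stays in $D_\beta$.*

*Proof.* Let $B$ be the error in Proposition 4.4. Choose a diffeomorphism $\chi:\mathbb R\to(-3,3)$ with bounded derivatives that is the identity on $[-1,1]$. Apply Berger's theorem to $B(\xi,\chi(y),\nu)$, multiplied by a fixed cutoff equal to $1$ for $|\xi|,|\nu|\le3$.

Orbits that reach $|\xi|>3$ escape, and $|y|<1$ after one step. The measure is therefore invariant under the true return map. The image of its basin under $(\xi,y)\mapsto(\xi,\chi(y))$ has positive area and lies in its basin for the true map.

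The return time is smooth, positive and bounded, and the trajectories stay in $r\le R+1$. Suspending the measure gives the attractor of the flow. ∎

### 4.4. The four landscapes

*Proof of Theorem 4.1.* We choose $\varepsilon_*$, put $\varepsilon=\mu\varepsilon_*$, and check the hypotheses of Propositions 4.3 and 4.4. In all cases,

$$\partial_XQ(X,0,\theta)=\frac1{4b}\,\mathbf e\cdot\big[\nabla q((X+a)\mathbf e+b\mathbf n)-\nabla q((X+a)\mathbf e-b\mathbf n)\big].$$

*Family (D).* Reflecting the landscape in the first axis replaces $M(\theta)$ by $-M(-\theta)$. We may thus assume that $M(\theta_0)=\max|M|$ and $M''(\theta_0)\ne0$. Set

$$\varepsilon_*=\frac{4b\kappa}{M(\theta_0)\int_{-1}^1e^{-\Lambda}\,dX}.$$

The integral has order $\beta^{-1/2}$, and its mass concentrates at $X=0$. For $|\mu|\le2$ and $|x|<20R$ we have $|q_\varepsilon|\le\kappa\beta^A$ and $q_\varepsilon=\varepsilon p+O(\kappa^2\beta^A)$. So $q_\varepsilon$ is admissible, and

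$$\mathcal M_\mu(\theta)=\mu\,M(\theta)/M(\theta_0)+o(1)$$

uniformly for $|\operatorname{Im}\theta|\le1/2$. Both propositions apply, with $\omega=1$.

*Family (B).* Here $q_\varepsilon=e^{-\varepsilon/4}\cosh(\sqrt\varepsilon\,x_1)-1$ and $M=-b\sin2\theta$. This is a case of (D).

*Family (C).* Here $p=e^{2dx_1-d^2}$, and

$$M=-4d\,e^{-d^2}\cos\theta\;e^{2da\cos\theta}\sinh(2db\sin\theta).$$

The maximum of $|M|$ is attained in $(0,\pi/2)$, where $(\log|M|)''<0$. This is also a case of (D).

*Family (A).* Now $q=e^{2dx_1-d^2}$, and

$$\mathcal M(\theta)=\frac{d\cos\theta}{2b\kappa}\,e^{-d^2}J(d\cos\theta)\left[e^{2dl\cos(\theta+\phi)}-e^{2dl\cos(\theta-\phi)}\right], \tag{4.7}$$

where $J(t)=\int_{-1}^1e^{2tX-\Lambda}dX$. By Laplace's method,

$$J(t)=(1+o(1))\sqrt{2\pi/k(0)}\;e^{2t^2/k(0)}$$

uniformly for complex $|t|\le A\sqrt\beta$. By the intermediate value theorem, there is $d_*\sim\sqrt{I_+\beta}$ with

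$$\frac{d_*\cos\phi}{2b\kappa}\,e^{-d_*^2+2d_*l}J(d_*\cos\phi)=1 .$$

Put $\varepsilon_*=e^{-d_*^2}=\kappa e^{O(\sqrt\beta)}$, so that $d^2=d_*^2-\log\mu$. For $|\mu-1|<1/4$, and also for all real $d\ge d_*$, we have $|q|\le\kappa e^{O(R\sqrt\beta)}$ on $|x|<20R$. Thus $q$ is admissible.

With $\theta_0=-\phi$ and $\omega=(d_*l)^{-1/2}$, formula (4.7) gives

$$\mathcal M_\mu(\theta_0+\omega s)\to\mu e^{-s^2}.$$

Proposition 4.4 and Corollary 4.5 now give (ii).

For (i), first take $\mu=1-\alpha$. For real $\theta$, the bracket in (4.7) has modulus at most $e^{2dl}$, and it is $o(e^{2dl})$ outside any fixed neighborhood of $\pm\phi$. Together with the formula for $J$, this gives $\max|\mathcal M|\le1-\alpha+o(1)$.

For real $\theta$ and $|X|\le1$, the sign of $\partial_XQ(X,0,\theta)$ does not depend on $X$. Its logarithmic derivative in $d$ is $-2d+O(1)$. So $|\mathcal M|$ decreases as $d$ increases further, and Proposition 4.3 applies for all $\mu\le1-\alpha$. ∎

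In sum, each passage through the spot erases the incoming aiming error and replaces it by one that depends only on the heading. This makes the return map nearly one-dimensional. Trapping begins when the largest such error reaches $\eta_s$, and the map is then quadratic near the heading that produces it.

## 5. Multiple Sources

We now drop the assumption of large sensitivity. Let $\mathbb D$ be the closed unit disc.

**Theorem 5.1.** *Fix any $\beta>0$. Let $f:\mathbb D\to\mathbb R^2$ be a smooth orientation-preserving embedding, and let $j\ge1$ and $\alpha>0$. There are $\delta>0$ and distinct points $p_1,\dots,p_N$ with the following property. In the landscape $C=\sum_iG(x-p_i)$, the first return map of (2.1) to $\theta=0 \pmod{2\pi}$, written in the coordinate $Z=(x+b\mathbf n)/\delta$, is defined on $\mathbb D$ and is within $\alpha$ of $f$ in $C^j(\mathbb D)$.*

We first construct a smooth landscape with this property, and then build it from spots.

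### 5.1. A circling searcher

For $Z=(x+b\mathbf n)/\delta$ we have

$$\delta\dot Z=(1-b\lambda)\mathbf e,\qquad x_L=\delta Z+a\mathbf e,\qquad x_R=x_L-2b\mathbf n .$$

Let $(r,\psi)$ be polar coordinates. Choose a smooth $\chi(r)$ equal to $1$ near $r=a$, and equal to $0$ near $r=0$ and $r=\sqrt{a^2+4b^2}$. For smooth $g$ with compact support in $(0,2\pi)\times\mathbb R$, set

$$C_\delta=\frac{\chi(r)}{\beta b}\left[1-\frac\delta b\,g\!\left(\psi,\frac{r-a}{\delta}\right)\right].$$

Let $Z$ be bounded and $\delta$ small. The right sensor reads zero. At the left sensor, $\psi=\theta+O(\delta)$ and $(r-a)/\delta=Z\cdot\mathbf e+O(\delta)$. Hence $\dot\theta=1/b+O(\delta)>0$, and

$$\frac{dZ}{d\theta}=g(\theta,Z\cdot\mathbf e)\,\mathbf e+O(\delta)$$

in every $C^j$ norm on compact sets. With $Z_1=Z\cdot\mathbf e$ and $Z_2=Z\cdot\mathbf n$, the return map therefore converges, as $\delta\to0$, to the time-$2\pi$ map of

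$$Z_1'=Z_2+g(\theta,Z_1),\qquad Z_2'=-Z_1. \tag{5.1}$$

**Lemma 5.2.** *The time-$2\pi$ maps of (5.1) approximate every smooth orientation-preserving embedding of $\mathbb D$, in every $C^j$ norm.*

*Proof.* Let $\mathcal A$ be the set of plane diffeomorphisms that can be approximated, in every $C^j$ norm on every compact set, by solution maps of (5.1) over arbitrarily short intervals. We require $g$ to have compact support inside the interval. Controls can be concatenated, so $\mathcal A$ is closed under composition and under limits on compact sets.

Let $\mathcal R_t$ be the flow for $g=0$, a clockwise rotation. If $F_n,F_n'\in\mathcal A$ and $t_n\downarrow0$, then any diffeomorphism that is a limit of $F_n\mathcal R_{t_n}F_n'$ also lies in $\mathcal A$.

*Step 1: flows in the first coordinate.* Let $\varphi$ be a bump function on $(0,1)$ with integral $1$. Take $g=t^{-1}\varphi(\theta/t)H(Z_1)$ and let $t\to0$. This shows that $\mathcal A$ contains the flow of $H(Z_1)\partial_{Z_1}$ for every compactly supported $H$. Cutting off a linear $H$ far away, we also obtain $D_\sigma=\operatorname{diag}(\sigma,1)$ for every $\sigma>0$.

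*Step 2: linear maps.* We have

$$D_\sigma\mathcal R_tD_\sigma^{-1}=\begin{pmatrix}\cos t&\sigma\sin t\\-\sigma^{-1}\sin t&\cos t\end{pmatrix}.$$

Let $t\to0$ with $\sigma=s/t$, and then with $\sigma=st$. For every $s>0$ this gives

$$U=\begin{pmatrix}1&s\\0&1\end{pmatrix}\in\mathcal A,\qquad L=\begin{pmatrix}1&0\\-1/s&1\end{pmatrix}\in\mathcal A .$$

The product $UL$ has trace and determinant $1$, so $(UL)^6=I$. Hence $U^{-1},L^{-1}\in\mathcal A$, and so $SL_2(\mathbb R)\subset\mathcal A$.

Conjugating Step 1 by these matrices, we obtain the flow of $H(\ell(\cdot))\,v$ for every linear form $\ell$ and vector $v$ with $\ell(v)\ne0$.

*Step 3: all flows.* Powers of nonzero linear forms span the polynomials, and every vector is a difference of two vectors outside $\ker\ell$. So, on any ball, every polynomial vector field is a finite sum of fields from Step 2.

The Lie–Trotter product formula converges in $C^j$ on compact sets. Together with polynomial approximation, it shows that $\mathcal A$ contains the flow of every compactly supported smooth field. Approximation by fields that are piecewise constant in time gives the same for time-dependent fields.

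An orientation-preserving embedding $f$ of $\mathbb D$ is isotopic to the inclusion. By isotopy extension, it is the restriction of the time-one map of such a field. So $f$ is approximated by a solution map over a short interval of length $t$. For the remaining time put $g=0$. This contributes $\mathcal R_{2\pi-t}$, which tends to the identity as $t\to0$. ∎

### 5.2. Identical spots

A constant background has no effect on (2.1). This allows us to use a slightly displaced lattice of spots.

**Lemma 5.3.** *Let $C$ be smooth, let $K$ be a closed disc, and let $j\ge1$. Then $C$ is a limit in $C^j(K)$ of functions $\sum_{i=1}^NG(x-p_i)-\mathrm{const}$, with distinct $p_i$.*

*Proof.* We may assume that $C$ is a polynomial. Convolution with $G$ is invertible on polynomials, since it acts as multiplication by $\pi$ plus terms of lower degree. So $C=-\operatorname{div}(G*V)$ for some polynomial vector field $V$. Cutting $V$ off outside a large ball changes this expression arbitrarily little in $C^j(K)$.

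For this compactly supported $V$, Taylor's formula gives, in $C^j(K)$ as $t\to0$,

$$\sum_{p\in t\mathbb Z^2}G\big(x-p-t^2V(p)\big)=\sum_{p}G(x-p)-t^2\sum_pV(p)\cdot\nabla G(x-p)+O(t^2).$$

By Poisson summation, the first sum on the right is $\pi/t^2+o(1)$. The second term is a Riemann sum that converges to $-\operatorname{div}(G*V)$.

For small $t$ the displaced points are distinct. Fix such a $t$ and discard all sufficiently distant points. ∎

*Proof of Theorem 5.1.* Choose $g$ by Lemma 5.2. Then choose $\delta$ so that the return map for $C_\delta$ is within $\alpha/2$ of $f$. Let $K$ contain a neighborhood of all sensor positions during one return from $\mathbb D$. The return map depends continuously, in $C^j$, on the landscape in $C^{j+1}(K)$. Apply Lemma 5.3 to $C_\delta$. ∎

**Corollary 5.4.** *Fix any $\beta>0$.*

*(a) For every $m$ there are an $N$ and a nonempty open set of configurations of $N$ identical spots for which (2.1) has at least $m$ uniformly hyperbolic strange attractors.*

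*(b) If identical spots are placed at the points of a homogeneous Poisson process of any positive intensity, then almost surely there are infinitely many such attractors.*

*Proof.* (a) Apply Theorem 5.1 to an embedding with $m$ disjoint Plykin attractors [14]. Hyperbolic attractors persist under $C^1$-small perturbations and, for $C^2$ flows, carry physical SRB measures [6].

(b) Take a configuration from (a) and a large disc containing it. With positive probability, the process has exactly $N$ points in the disc, one close to each $p_i$. If the disc is large enough, Markov's inequality shows that the points outside it contribute little in $C^2(K)$, with probability at least $1/2$. These two events are independent, and together they give an attractor. By ergodicity under translations, almost surely infinitely many translates of their intersection occur. ∎

## 6. Discussion

The number of sources changes what a bilateral searcher with forward sensors can do. One Gaussian spot holds almost no trajectory. Two spots suffice for observable chaos when the sensitivity is large. With enough spots, any behavior that persists under small perturbations of an orientation-preserving disc embedding occurs at every sensitivity, including the values used in [17].

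The two phenomena found numerically in [17], trapping by a distant spot and nearly one-dimensional chaos, both arise at high sensitivity from one mechanism. On leaving a spot the searcher amplifies any asymmetry by about $e^{I_+\beta}$, so it responds to a source whose direct effect is tiny. For $\beta=20$, $l=0.5$ and $\phi=1$, the leading-order separation $\sqrt{I_+\beta}$ is about $2.9$, and stable circling is reported in [17] at $d=2.5$. This is only a consistency check, since we have not estimated how large $\beta$ must be.

The results have limits. Theorem 4.1 does not certify the particular chaotic orbit computed in [17], and it does not describe the dynamics well above the threshold. Its attractors occupy narrow windows of heading and parameter. Theorem 5.1 gives no bound on the number of spots, and it realizes the prescribed map on a small scale. We have also kept the odor steady and the steering free of noise. Since noise is amplified on the outgoing leg in the same way as asymmetry, it would be interesting to know how the two combine to set the time that a searcher spends near a source.
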